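\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\def\rA{\mathrm{A}}\def\rB{\mathrm{B}}
\def\bA{\bs{A}}\def\bC{\bs{C}}\def\bD{\bs{D}}\def\bF{\bs{F}}\def\bG{\bs{G}}
\def\bH{\bs{H}}\def\bI{\bs{I}}\def\bK{\bs{K}}\def\bM{\bs{M}}\def\bO{\bs{O}}
\def\bP{\bs{P}}\def\bS{\bs{S}}\def\bU{\bs{U}}\def\bV{\bs{V}}\def\bW{\bs{W}}
\def\bX{\bs{X}}\def\bY{\bs{Y}}\def\bZ{\bs{Z}}
\def\ba{\bs{a}}\def\bb{\bs{b}}\def\be{\bs{e}}\def\br{\bs{r}}
\def\bu{\bs{u}}\def\bv{\bs{v}}\def\bzero{\bs{0}}
\def\bbeta{\bs{\beta}}\def\beps{\bs{\varepsilon}}\def\bSigma{\bs{\Sigma}}
\def\btheta{\bs{\theta}}
\def\hbeta{\widehat{\bbeta}}\def\hSigma{\widehat{\bSigma}}
\def\hsig{\widehat{\sigma}}\def\htheta{\widehat{\btheta}}
\def\hU{\widehat{\bU}}\def\hG{\widehat{\bG}}\def\hV{\widehat{\bV}}
\def\tX{\widetilde{\bX}}
\def\Nor{\mathcal{N}}\def\RSS{\mathrm{RSS}}\def\real{\mathbb{R}}
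\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vecof}{vec}
\DeclareMathOperator{\Cov}{Cov}
\def\convdist{\stackrel{D}{\longrightarrow}}
\def\convprob{\stackrel{P}{\longrightarrow}}
\def\bib{\vskip6pt\par\noindent\hangindent=1cm\hangafter=1}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\centerline{\Large\bf A Short Proof of Precise Asymptotics for Linear}
\vskip2mm
\centerline{\Large\bf Mixed Models with Crossed Random Effects}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip7mm
\centerline{\large\bf Abstract}
\vskip3mm

We give an elementary proof of the asymptotic normality result of Jiang, Wand
and Ghosh for maximum likelihood estimators in Gaussian linear mixed models
with crossed random slopes and unbalanced cell counts. The first-order
conditions for a maximum force the predicted random effects to be close to the
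centered true ones. Each estimator then agrees, to leading order, with a
statistic whose exact distribution is normal, Wishart or chi-squared. No Fisher
information matrix, Taylor expansion, martingale limit theorem or preliminary
consistency argument is needed. The proof shows that the unspecified regularity
conditions of the original statement can be dropped. It applies to every local
maximizer of the likelihood or of the restricted likelihood.

\vskip2mm\noindent
\textit{Keywords:} Asymptotic normality, best linear unbiased prediction,
likelihood equations.

\section{Introduction}

Crossed random effects are the standard way to model regression data that are
grouped in two ways at once, as when each of $m$ subjects responds to each of
$m'$ items. Such data cannot be split into independent clusters. When there are
random slopes or unequal cell counts, the covariance matrix $\bV$ of the
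responses also has no convenient inverse. These two features have made large
sample theory for the maximum likelihood estimators laborious.

Miller (1977) and Jiang (1996) proved asymptotic normality for general variance
component models, for maximum likelihood and restricted maximum likelihood
respectively. Lyu \textit{et al.}\ (2024) obtained explicit limits and
influence functions for a root of the likelihood equations in balanced crossed
models with random intercepts, allowing for interactions and non-Gaussian data.
Their analysis starts from an exact formula for $\bV^{-1}$, and Lyu
\textit{et al.}\ (2025) developed approximations to $\bV^{-1}$ for unbalanced
designs. Ekvall \& Bottai (2025) and Shedden \& Ekvall (2026) studied score
statistics standardized by the exact Fisher information. Jiang (2025) treated
generalized linear mixed models with crossed effects by Laplace approximation.

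Our subject is Result 1 of Jiang, Wand \& Ghosh (2025), referred to below as
JWG. It gives the joint limiting distribution of all the maximum likelihood
estimators, with explicit covariance matrices, for multivariate random slopes
and unbalanced cells. Theirs is the only derivation at this generality that we
know of. It approximates each block of the Fisher information by induction and
partitioned inversion of $\bV$, inverts the approximation, compares matrix
square roots, and then appeals to a martingale central limit theorem and to
standard likelihood theory. The statement assumes additional regularity
conditions, which Remark 9 of JWG leaves undetermined.

In this article we prove the result directly from the first-order conditions
for a maximum. The key one says that inflating the random effects covariance
matrices cannot increase the likelihood. Together with a lower bound for the
Gram matrix of the design, this shows that the fitted model recovers the
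centered random effects. What is left is the sampling theory of independent
normal vectors.

Several ingredients are classical. The form of the likelihood equations that we
use underlies the algorithms in Harville (1977) and Laird \& Ware (1982), and
the fact that predicted random effects sum to zero is discussed by Searle
(1997). Comparison with the least squares fit that treats the random effects as
fixed goes back, for balanced two-way models with random intercepts, to Wallace
\& Hussain (1969) and Amemiya (1971). Chang \textit{et al.}\ (2021) also work
directly from the likelihood equations, in models with independent clusters.
Our contribution is the observation that the first-order conditions control the
predicted random effects before anything is known about the estimators, and
the short proof that follows from it.

Section \ref{sec:model} sets out the model and Section \ref{sec:result} states
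the result. Section \ref{sec:heur} explains the idea of the proof. Sections
\ref{sec:utility} and \ref{sec:conc} discuss consequences and limitations.
The complete proof is in the supplement that follows the references.

\section{Model Description and Maximum Likelihood Estimation}\label{sec:model}

For $1\le i\le m$ and $1\le i'\le m'$, the cell $(i,i')$ holds $n_{ii'}$
responses, given by
\begin{equation}\label{eq:model}
\begin{gathered}
\bY_{ii'}=\bX_{\rA ii'}(\bbeta^0_\rA+\bU_i+\bU'_{i'})
+\bX_{\rB ii'}\bbeta^0_\rB+\beps_{ii'},\\
\bU_i\sim\Nor(\bzero,\bSigma_0),\qquad
\bU'_{i'}\sim\Nor(\bzero,\bSigma'_0),\qquad
\beps_{ii'}\sim\Nor(\bzero,\sigma_0^2\bI).
\end{gathered}
\end{equation}
The random effects and errors are mutually independent and independent of the
predictors. The matrices $\bX_{\rA ii'}$ and $\bX_{\rB ii'}$ have $d_\rA$ and
$d_\rB$ columns. The rows of the matrices
$\bX_{ii'}\equiv[\bX_{\rA ii'}\ \bX_{\rB ii'}]$, over all cells, are
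independent copies of a random vector $\bX_\circ^T$. The distribution of
$\bX_\circ$ and the true parameters do not change with the sample size. Put
\[
d\equiv d_\rA,\qquad p\equiv d_\rA+d_\rB,\qquad q\equiv(m+m')d,\qquad
N\equiv\sum_{i,i'}n_{ii'},\qquad n\equiv\frac{N}{mm'}.
\]

Stack the cells to form $\bY$, $\beps$ and $\bX=[\bX_\rA\ \bX_\rB]$. Let
$\bZ_i$ be $\bX_\rA$ with all rows not belonging to subject $i$ set to zero,
and define $\bZ'_{i'}$ in the same way for item $i'$. Then
\begin{equation}\label{eq:sumZ}
\sum_i\bZ_i=\sum_{i'}\bZ'_{i'}=\bX_\rA.
\end{equation}
With $\bZ\equiv[\bZ_1\cdots\bZ_m\ \bZ'_1\cdots\bZ'_{m'}]$, and $\bU$ the
corresponding $q\times1$ vector of random effects, the model is
$\bY=\bX\bbeta^0+\bZ\bU+\beps$. Given the predictors, the log-likelihood of
$\btheta=(\bbeta,\bSigma,\bSigma',\sigma^2)$ is, up to a constant,
\[
\ell(\btheta)=-\tfrac12\log|\bV|
-\tfrac12(\bY-\bX\bbeta)^T\bV^{-1}(\bY-\bX\bbeta),
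\]
where
\[
\bV\equiv\bZ\bG\bZ^T+\sigma^2\bI
\quad\mbox{and}\quad
\bG\equiv\mbox{blockdiag}(\bI_m\otimes\bSigma,\ \bI_{m'}\otimes\bSigma').
\]
The restricted log-likelihood is
$\ell_{\mathrm R}\equiv\ell-\tfrac12\log|\bX^T\bV^{-1}\bX|$. The parameter
space $\Theta$ consists of all $\btheta$ with $\bbeta\in\real^p$, with
$\bSigma$ and $\bSigma'$ positive semidefinite, and with $\sigma^2>0$.

\section{Asymptotic Normality Result}\label{sec:result}

Define
\[
\bM\equiv E(\bX_\circ\bX_\circ^T)\quad\mbox{and}\quad
\bC\equiv\mbox{lower right $d_\rB\times d_\rB$ block of }\bM^{-1}.
\]
Write $\bD$ for the duplication matrix, so that $\bD\vech(\bA)=\vecof(\bA)$
for symmetric $d\times d$ matrices $\bA$, and put
$\bD^+\equiv(\bD^T\bD)^{-1}\bD^T$. Our assumptions are:
\begin{itemize}
\item[(B1)] $m\to\infty$, $m'\to\infty$ and $q^2/N\to0$.
\item[(B2)] There is a constant $c_0>0$ such that, eventually,
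$n_{ii'}\ge c_0n$ for all cells.
\item[(B3)] $E\|\bX_\circ\|^2<\infty$, the matrices $\bM$, $\bSigma_0$ and
$\bSigma'_0$ are invertible, and $\sigma_0^2>0$.
\end{itemize}
Note that (B1) implies $n\to\infty$, because
\begin{equation}\label{eq:ratio}
\frac{q^2}{N}=\frac{d^2}{n}\Big(\frac{m}{m'}+2+\frac{m'}{m}\Big).
\end{equation}

\begin{result}\label{res:main}
Under (B1)--(B3), $\ell$ attains its maximum on $\Theta$ with probability
tending to one. Let
$\htheta=(\hbeta_\rA,\hbeta_\rB,\hSigma,\hSigma',\hsig^2)$ be any estimator
that, with probability tending to one, is a global or local maximizer of $\ell$
on $\Theta$. Then
\begin{equation}\label{eq:clt}
\left[\begin{array}{c}
\Big(\dfrac{\bSigma_0}{m}+\dfrac{\bSigma'_0}{m'}\Big)^{-1/2}
(\hbeta_\rA-\bbeta^0_\rA)\\[2.5ex]
\Big(\dfrac{\sigma_0^2\,\bC}{mm'n}\Big)^{-1/2}
(\hbeta_\rB-\bbeta^0_\rB)\\[2.5ex]
\Big\{\dfrac{2\bD^+(\bSigma_0\otimes\bSigma_0)\bD^{+T}}{m}\Big\}^{-1/2}
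\vech(\hSigma-\bSigma_0)\\[2.5ex]
\Big\{\dfrac{2\bD^+(\bSigma'_0\otimes\bSigma'_0)\bD^{+T}}{m'}\Big\}^{-1/2}
\vech(\hSigma'-\bSigma'_0)\\[2.5ex]
\Big(\dfrac{2\sigma_0^4}{mm'n}\Big)^{-1/2}(\hsig^2-\sigma_0^2)
\end{array}\right]\convdist\Nor(\bzero,\bI).
\end{equation}
Both statements remain true with $\ell_{\mathrm R}$ in place of $\ell$.
\end{result}

We make four remarks on Result \ref{res:main}.
\begin{itemize}
\item[1.] It contains Result 1 of JWG. Their assumption (A1) is that $m$ and
$m'$ diverge at the same rate. Their (A2) requires that the $n_{ii'}$ diverge,
that the ratios $n_{ii'}/n$ approach, uniformly, constants that are bounded
above and away from zero, and that $n/m\to0$. These give (B2) and, by
(\ref{eq:ratio}), also (B1). Their (A3) includes finite second moments. The
rest of (B3) says only that the inverses in (\ref{eq:clt}) and in the
definition of $\bC$ exist. Hence no additional regularity conditions are needed.
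\item[2.] We do not use $n/m\to0$ or an upper bound on $n_{ii'}/n$. The numbers
$m$ and $m'$ may grow at different rates, provided that $m/m'+m'/m=o(n)$.
\item[3.] It makes no difference if $\bSigma$ and $\bSigma'$ are required to be
positive definite. A maximizer over that smaller set is a local maximizer on
$\Theta$. Conversely, by (\ref{eq:clt}), the maximizer on $\Theta$ lies in the
smaller set with probability tending to one.
\item[4.] The last sentence of Result \ref{res:main} confirms Remark 10 of JWG.
\end{itemize}

\section{Heuristics on Recovery of the Random Effects}\label{sec:heur}

This section is for orientation and is not used in the proof. A fitted model
splits the data as $\bY=\bX\hbeta+\bZ\hU+\be$, where $\hU$ holds the predicted
random effects and $\be$ the residuals. Given the predictors, the true errors
satisfy $E\|\bZ^T\beps\|^2=\sigma_0^2\tr(\bZ^T\bZ)$. At any local maximum the
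residuals satisfy the matching inequality
\[
\|\bZ^T\be\|^2\le\hsig^2\tr(\bZ^T\bZ),
\]
since otherwise adding a small multiple of $\bI$ to $\hSigma$ and $\hSigma'$
would increase the likelihood. So the residuals retain no more subject or item
structure than pure noise does.

It follows that $\hU$ is as accurate, in order of magnitude, as a least squares
estimate. Each of its $q$ entries has squared error of order $q/N$, and the
total $q^2/N$ tends to zero. The only information that is lost is the pair of
sample means of the $\bU_i$ and the $\bU'_{i'}$, which (\ref{eq:sumZ})
confounds with $\bbeta_\rA$. Thus $\hbeta_\rA-\bbeta_\rA^0$ behaves like the
sum of those means, $\hSigma$ and $\hSigma'$ behave like sample covariance
matrices, and $\hbeta_\rB$ and $\hsig^2$ behave as in ordinary regression.

\section{Statistical Utility}\label{sec:utility}

By Slutsky's theorem, (\ref{eq:clt}) still holds when the parameters in the
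normalizing matrices are replaced by their estimates and $\bM$ is replaced by
$\bX^T\bX/N$. The resulting Wald intervals and tests are therefore
asymptotically valid under (B1)--(B3) alone. Their validity does not depend on
a numerical optimizer having found the global maximum, since any local maximum
will do.

\section{Concluding Remarks}\label{sec:conc}

The limit (\ref{eq:clt}) can be obtained without approximating $\bV^{-1}$. The
crossed, unbalanced and random nature of the design is dealt with in one lemma,
whose proof amounts to discarding a small fraction of the cells. The argument
does rely on $q^2/N\to0$. Like the result of JWG, it therefore does not cover
bounded cell counts or sparse designs.

\section*{References}

\bib Amemiya, T. (1971). The estimation of the variances in a
variance-components model. \textit{International Economic Review},
\textbf{12}, 1--13.

\bib Chang, C.-H., Huang, H.-C. \& Ing, C.-K. (2021). Inference of random
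effects for linear mixed-effects models with a fixed number of clusters.
arXiv:2103.15095.

\bib Ekvall, K.O. \& Bottai, M. (2025). Uniform inference in linear mixed
models. arXiv:2507.19633.

\bib Harville, D.A. (1974). Bayesian inference for variance components using
only error contrasts. \textit{Biometrika}, \textbf{61}, 383--385.

\bib Harville, D.A. (1977). Maximum likelihood approaches to variance component
estimation and to related problems. \textit{Journal of the American Statistical
Association}, \textbf{72}, 320--338.

\bib Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \textit{Journal of the American Statistical Association},
\textbf{58}, 13--30.

\bib Jiang, J. (1996). REML estimation: asymptotic behavior and related topics.
\textit{The Annals of Statistics}, \textbf{24}, 255--286.

\bib Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator
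in generalized linear mixed models with crossed random effects.
\textit{The Annals of Statistics}, \textbf{53}, 1298--1318.

\bib Jiang, J., Wand, M.P. \& Ghosh, S. (2025). Precise asymptotics for linear
mixed models with crossed random effects. arXiv:2409.05066, version dated
11 September 2025.

\bib Laird, N.M. \& Ware, J.H. (1982). Random-effects models for longitudinal
data. \textit{Biometrics}, \textbf{38}, 963--974.

\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2024). Increasing dimension
asymptotics for two-way crossed mixed effect models.
\textit{The Annals of Statistics}, \textbf{52}, 2956--2978.

\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2025). On the inverse of covariance
matrices for unbalanced crossed designs. arXiv:2512.09273.

\bib Magnus, J.R. \& Neudecker, H. (1979). The commutation matrix: some
properties and applications. \textit{The Annals of Statistics}, \textbf{7},
381--394.

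\bib Miller, J.J. (1977). Asymptotic properties of maximum likelihood estimates
in the mixed model of the analysis of variance.
\textit{The Annals of Statistics}, \textbf{5}, 746--762.

\bib Muirhead, R.J. (1982). \textit{Aspects of Multivariate Statistical
Theory}. New York: Wiley.

\bib Searle, S.R. (1997). Built-in restrictions on best linear unbiased
predictors (BLUP) of random effects in mixed models.
\textit{The American Statistician}, \textbf{51}, 19--21.

\bib Shedden, M. \& Ekvall, K.O. (2026). Score-based confidence intervals for
variance-covariance parameters in linear mixed models. arXiv:2610.04181.

\bib Wallace, T.D. \& Hussain, A. (1969). The use of error components models in
combining cross section with time series data. \textit{Econometrica},
\textbf{37}, 55--72.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
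\setcounter{section}{0}

\centerline{\Large\bf Supplement}

\section{Derivation of Result \ref{res:main}}

We treat $\ell$ in this section and $\ell_{\mathrm R}$ in
Section \ref{sec:reml}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix, and $\preceq$ for the positive semidefinite order. A vector
$\bu=(\bu_1,\ldots,\bu_m,\bu'_1,\ldots,\bu'_{m'})\in\real^q$ is
\emph{centered} if $\sum_i\bu_i=\sum_{i'}\bu'_{i'}=\bzero$. The centered
vectors form a subspace of codimension $2d$. By (\ref{eq:sumZ}), every vector
in the column space of $[\bX\ \bZ]$ can be written as $\bX\bb+\bZ\bu$ with
$\bu$ centered. Let $\bP$ be the orthogonal projection onto that column space
and put
\[
\RSS\equiv\|(\bI-\bP)\bY\|^2=\|(\bI-\bP)\beps\|^2.
\]
Let $\tX$ be the matrix of residuals from least squares regression of
$\bX_\rB$ on $\bZ$, and put $\bH\equiv\tX^T\tX$. Finally, put
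\[
\overline{\bU}\equiv\frac1m\sum_i\bU_i,\qquad
\bS\equiv\frac1m\sum_i(\bU_i-\overline{\bU})(\bU_i-\overline{\bU})^T,
\]
and define $\overline{\bU}'$ and $\bS'$ in the same way from the $m'$ vectors
$\bU'_{i'}$.

\subsection{Lemmas}

The three lemmas below are proved in Section \ref{sec:lemmaProofs}. The first
concerns the design only, and the other two are deterministic.

\begin{lemma}\label{lem:design}
Assume (B1)--(B3).
\begin{itemize}
\item[(a)] There is a constant $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:design}
\|\bX\bb+\bZ\bu\|^2\ge cN\big(\|\bb\|^2+\|\bu\|^2/q\big)
\quad\mbox{for all $\bb\in\real^p$ and all centered $\bu$.}
\end{equation}
\item[(b)] $\bH/N\convprob\bC^{-1}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:first}
Let $\htheta$ be a local maximizer of $\ell$ on $\Theta$, possibly with
$\hSigma$ or $\hSigma'$ singular, and let $\hG$ and $\hV$ be the corresponding
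values of $\bG$ and $\bV$. Define
\[
\be\equiv\hsig^2\hV^{-1}(\bY-\bX\hbeta),\qquad
\hU\equiv\hG\bZ^T\be/\hsig^2,\qquad
\bW\equiv\hG-\hG\bZ^T\hV^{-1}\bZ\hG.
\]
Denote the $d\times1$ blocks of $\hU$ by $\hU_i$ and $\hU'_{i'}$, and the
$d\times d$ diagonal blocks of $\bW$ by $\bW_i$ and $\bW'_{i'}$. Then
$\bY=\bX\hbeta+\bZ\hU+\be$ and $\bO\preceq\bW\preceq\hG$. Moreover:
\begin{itemize}
\item[(a)] $\bX^T\be=\bzero$ and $\hU$ is centered;
\item[(b)] $(N-q)\hsig^2\le\|\be\|^2\le N\hsig^2$;
\item[(c)] $\|\bZ^T\be\|^2\le\hsig^2\tr(\bZ^T\bZ)$;
\item[(d)] $m\hSigma=\sum_i(\hU_i\hU_i^T+\bW_i)$ and
$m'\hSigma'=\sum_{i'}\{\hU'_{i'}(\hU'_{i'})^T+\bW'_{i'}\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:exist}
If $m,m'\ge2$, $\RSS>0$ and (\ref{eq:design}) holds, then $\ell$ attains its
maximum on $\Theta$.
\end{lemma}

When (\ref{eq:design}) holds, $\bP$ has rank $p+q-2d$. Given such predictors,
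\begin{equation}\label{eq:chisq}
\RSS\sim\sigma_0^2\chi^2_\nu\quad\mbox{where}\quad
\nu\equiv N-p-q+2d=N+o(N^{1/2}).
\end{equation}
Hence Lemmas \ref{lem:design}(a) and \ref{lem:exist} give the existence claim
of Result \ref{res:main}. To prove (\ref{eq:clt}) we work on the event, of
probability tending to one, on which (\ref{eq:design}) holds and $\htheta$ is a
local maximizer.

\subsection{Approximation of $\hsig^2$}\label{sec:sigma}

Write $\bP\be=\bX\bb+\bZ\bu$ with $\bu$ centered. Lemma \ref{lem:first}(a) and
(\ref{eq:design}) give
\[
\|\bP\be\|^2=\be^T\bZ\bu\le\|\bZ^T\be\|\,\|\bu\|
\le\|\bZ^T\be\|\,\{q/(cN)\}^{1/2}\,\|\bP\be\|,
\]
so that
\begin{equation}\label{eq:Pe}
\|\bP\be\|^2\le\frac{q}{cN}\,\|\bZ^T\be\|^2.
\end{equation}
Since $\tr(\bZ^T\bZ)=2\tr(\bX_\rA^T\bX_\rA)=O_P(N)$, Lemma \ref{lem:first}(c)
now yields
\begin{equation}\label{eq:PeRough}
\|\bP\be\|^2/\hsig^2=O_P(q).
\end{equation}
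Also $(\bI-\bP)\be=(\bI-\bP)\bY$, so $\RSS=\|\be\|^2-\|\bP\be\|^2$. By
Lemma \ref{lem:first}(b) and (\ref{eq:PeRough}), $\RSS/\hsig^2=N+O_P(q)$.
As $\RSS/N\convprob\sigma_0^2$ and $q/N=o(N^{-1/2})$, we obtain
\begin{equation}\label{eq:repSigsq}
\hsig^2=\RSS/N+o_P(N^{-1/2}).
\end{equation}
In particular, $\hsig^2=O_P(1)$.

\subsection{Approximation of $\hbeta_\rA$ and $\hU$}

Let $\bU^*$ be the centered vector with blocks $\bU_i-\overline{\bU}$ and
$\bU'_{i'}-\overline{\bU}'$. Let $\bbeta^*$ have blocks
$\bbeta^0_\rA+\overline{\bU}+\overline{\bU}'$ and $\bbeta^0_\rB$. By
(\ref{eq:sumZ}), $\bY=\bX\bbeta^*+\bZ\bU^*+\beps$. Comparing this with the
decomposition in Lemma \ref{lem:first} and applying $\bP$ gives
\begin{equation}\label{eq:diff}
\bX(\hbeta-\bbeta^*)+\bZ(\hU-\bU^*)=\bP\beps-\bP\be.
\end{equation}
The right-hand side has squared norm $O_P(q)$, by (\ref{eq:PeRough}) and
$E\|\bP\beps\|^2\le(p+q)\sigma_0^2$. Since $\hU-\bU^*$ is centered,
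(\ref{eq:design}) and (B1) give
\begin{equation}\label{eq:recover}
\|\hU-\bU^*\|^2=O_P(q^2/N)=o_P(1)
\end{equation}
and $\|\hbeta-\bbeta^*\|^2=O_P(q/N)=o_P(1/q)$. Therefore
\begin{equation}\label{eq:repA}
\hbeta_\rA-\bbeta^0_\rA=\overline{\bU}+\overline{\bU}'+o_P(q^{-1/2}).
\end{equation}

\subsection{Approximation of $\hSigma$ and $\hSigma'$}

The Cauchy--Schwarz inequality and (\ref{eq:recover}) give
\[
\Big\|\sum_i\hU_i\hU_i^T-m\bS\Big\|
\le2(m\tr\bS)^{1/2}\|\hU-\bU^*\|+\|\hU-\bU^*\|^2=o_P(m^{1/2}).
\]
The same bound holds for the items, with $m'$ and $\bS'$. By
Lemma \ref{lem:first}(d),
\begin{equation}\label{eq:SigmaW}
\hSigma=\bS+\frac1m\sum_i\bW_i+o_P(m^{-1/2}),\qquad
\hSigma'=\bS'+\frac1{m'}\sum_{i'}\bW'_{i'}+o_P\{(m')^{-1/2}\}.
\end{equation}
Now $\bW\succeq\bO$, while $\bS$ and $\bS'$ converge in probability to the
positive definite matrices $\bSigma_0$ and $\bSigma'_0$. Hence $\hG$ is
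invertible with probability tending to one, and
\begin{equation}\label{eq:Ginv}
\|\hG^{-1}\|=O_P(1).
\end{equation}

It remains to bound $\bW$. By Woodbury's identity,
$\bW^{-1}=\hG^{-1}+\bZ^T\bZ/\hsig^2$. So (\ref{eq:design}) gives
$\bu^T\bW^{-1}\bu\ge cN\|\bu\|^2/(q\hsig^2)$ on a subspace of codimension $2d$.
By the Courant--Fischer theorem, at most $2d$ eigenvalues of $\bW$ exceed
$q\hsig^2/(cN)$. None exceeds $\|\hG\|$, and therefore
\begin{equation}\label{eq:trW}
\tr\bW\le2d\,\|\hG\|+q^2\hsig^2/(cN)=2d\,\|\hG\|+o_P(1).
\end{equation}
On the other hand, (\ref{eq:SigmaW}) gives
$\|\hG\|\le O_P(1)+(\tr\bW)/\min(m,m')$. Once $\min(m,m')\ge4d$, the two
inequalities together imply $\tr\bW=O_P(1)$. Then (\ref{eq:SigmaW}) becomes
\begin{equation}\label{eq:repSigma}
\hSigma=\bS+o_P(m^{-1/2}),\qquad\hSigma'=\bS'+o_P\{(m')^{-1/2}\}.
\end{equation}

\subsection{Approximation of $\hbeta_\rB$}

We can now sharpen (\ref{eq:PeRough}). By definition,
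$\bZ^T\be=\hsig^2\hG^{-1}\hU$. Since $\|\bU^*\|^2=O_P(q)$, it follows from
(\ref{eq:recover}) and (\ref{eq:Ginv}) that $\|\bZ^T\be\|^2=O_P(q)$. Then
(\ref{eq:Pe}) gives $\|\bP\be\|^2=O_P(q^2/N)=o_P(1)$.

By Lemma \ref{lem:design}(b), $\bH$ is invertible with probability tending to
one. Multiply (\ref{eq:diff}) by $\bH^{-1/2}\tX^T$, which has orthonormal rows.
Because $\tX^T\bZ=\bO$, $\tX^T\bX_\rA=\bO$, $\tX^T\bX_\rB=\bH$ and
$\tX^T\bP=\tX^T$, the outcome is
\begin{equation}\label{eq:repB}
\bH^{1/2}(\hbeta_\rB-\bbeta^0_\rB)=\bH^{-1/2}\tX^T\beps+o_P(1).
\end{equation}

\subsection{Final Steps for the Derivation of Result \ref{res:main}}
\label{sec:final}

Condition on predictors for which (\ref{eq:design}) holds and $\bH$ is
invertible. For a normal sample, $\overline{\bU}$ is independent of $\bS$, and
$m\bS$ is distributed as a sum of $m-1$ independent copies of $\bU_1\bU_1^T$
(Muirhead, 1982, Theorem 3.1.2). The same holds for the items. Also,
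$\tX^T\beps$ is a function of $\bP\beps$ and so is independent of $\RSS$. Hence
the five statistics
\[
\overline{\bU}+\overline{\bU}',\qquad\bH^{-1/2}\tX^T\beps,\qquad
\bS,\qquad\bS',\qquad\RSS
\]
are independent, and their distributions do not depend on the predictors.

The first two are exactly $\Nor(\bzero,\bSigma_0/m+\bSigma'_0/m')$ and
$\Nor(\bzero,\sigma_0^2\bI)$. The normal fourth moment formula is
$\Cov\{\vecof(\bU_1\bU_1^T)\}=2\bD\bD^+(\bSigma_0\otimes\bSigma_0)$ (Magnus \&
Neudecker, 1979; here $2\bD\bD^+$ is the identity plus the commutation matrix).
Since $\vech=\bD^+\vecof$ on symmetric matrices, the classical central limit
theorem gives
\[
m^{1/2}\vech(\bS-\bSigma_0)\convdist
\Nor\big(\bzero,\,2\bD^+(\bSigma_0\otimes\bSigma_0)\bD^{+T}\big),
\]
and likewise for $\bS'$. By (\ref{eq:chisq}) it also gives
$N^{1/2}(\RSS/N-\sigma_0^2)\convdist\Nor(0,2\sigma_0^4)$.

Substitute (\ref{eq:repSigsq}), (\ref{eq:repA}), (\ref{eq:repSigma}) and
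(\ref{eq:repB}) into the left-hand side of (\ref{eq:clt}). Every remainder is
$o_P(1)$ after normalization, and $(\bC/N)^{-1/2}\bH^{-1/2}\convprob\bI$ by
Lemma \ref{lem:design}(b). Slutsky's theorem yields (\ref{eq:clt}).\qed

\subsection{Proofs of Lemmas}\label{sec:lemmaProofs}

\subsubsection{Proof of Lemma \ref{lem:design}}

Fix $\delta\in(0,1)$. Call a cell \emph{good} if
$\bX_{ii'}^T\bX_{ii'}\succeq(1-\delta)n_{ii'}\bM$, and \emph{bad} otherwise.
These events are independent across cells. Let $\lambda>0$ be the least
eigenvalue of $\bM$, and choose $L$ so large that
\[
\bM_L\equiv E\big\{\bX_\circ\bX_\circ^T\,1(\|\bX_\circ\|\le L)\big\}
\succeq(1-\delta/2)\bM.
\]
Setting to zero the rows of $\bX_{ii'}$ with norm above $L$ can only decrease
$\bX_{ii'}^T\bX_{ii'}/n_{ii'}$. So the cell is good if, after this truncation,
every entry of that matrix is within $\delta\lambda/(2p)$ of the corresponding
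entry of $\bM_L$. An average of $k$ independent variables in $[-a,a]$ deviates
from its mean by more than $t$ with probability at most $2e^{-kt^2/(2a^2)}$
(Hoeffding, 1963). By (B2), each cell is therefore bad with probability at most
$\rho\equiv2p^2e^{-\kappa n}$, for a constant $\kappa>0$ that depends on
$\delta$. Note that $\rho\to0$.

For any $\bb=(\bb_\rA,\bb_\rB)$ and any $\bu$, let $\bv_{ii'}\in\real^p$ have
blocks $\bb_\rA+\bu_i+\bu'_{i'}$ and $\bb_\rB$. Then
\begin{equation}\label{eq:good}
\|\bX\bb+\bZ\bu\|^2=\sum_{i,i'}\|\bX_{ii'}\bv_{ii'}\|^2
\ge(1-\delta)\sum_{\rm good}n_{ii'}\,\bv_{ii'}^T\bM\bv_{ii'}.
\end{equation}

(a) Take $\delta=1/2$. For large $n$, the probability that a given subject has
more than $m'/6$ bad cells is at most
$2^{m'}\rho^{m'/6}\le e^{-\kappa m'n/12}$. By (B1), $m'n\ge N/q\ge q$
eventually. The same argument applies to the items. So, outside an event of
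probability at most $qe^{-\kappa q/12}\to0$, at most one sixth of the cells of
each subject and of each item are bad. If $\bu$ is centered, the cross terms
cancel in
\[
T\equiv\sum_{i,i'}\|\bv_{ii'}\|^2
=\sum_{i,i'}\big(\|\bb\|^2+\|\bu_i\|^2+\|\bu'_{i'}\|^2\big)
\ge mm'\big(\|\bb\|^2+\|\bu\|^2/q\big).
\]
Since $\|\bv_{ii'}\|^2\le3(\|\bb\|^2+\|\bu_i\|^2+\|\bu'_{i'}\|^2)$, the bad
cells contribute at most $3T/6$ to the first sum. The good cells thus
contribute at least $T/2$. By (B2) and (\ref{eq:good}), the bound
(\ref{eq:design}) holds with $c=c_0\lambda/4$.

(b) We have $\bb_\rB^T\bH\bb_\rB=\min_{\bu}\|\bX_\rB\bb_\rB+\bZ\bu\|^2$. As
$\bC^{-1}$ is the Schur complement of the upper left block of $\bM$, we also
have $\bv_{ii'}^T\bM\bv_{ii'}\ge\bb_\rB^T\bC^{-1}\bb_\rB$. The expected number
of observations in bad cells is at most $\rho N=o(N)$, so (\ref{eq:good}) gives
\[
\bH/N\succeq\{1-\delta-o_P(1)\}\,\bC^{-1}.
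\]
Conversely, the column space of $\bZ$ contains that of $\bX_\rA$, so
\[
\bH/N\preceq\big\{\bX_\rB^T\bX_\rB
-\bX_\rB^T\bX_\rA(\bX_\rA^T\bX_\rA)^{-1}\bX_\rA^T\bX_\rB\big\}/N
\convprob\bC^{-1}
\]
by the law of large numbers. As $\delta$ is arbitrary, (b) follows.\qed

\subsubsection{Proof of Lemma \ref{lem:first}}

The definitions give $\bZ\hU+\be=\hV\be/\hsig^2=\bY-\bX\hbeta$ and
$\bW\preceq\hG$. Also $\bW\succeq\bO$, because $\bW$ is the conditional
covariance matrix of the random effects given the data, in the model with
parameter $\htheta$.

(a) The gradient of $\ell$ in $\bbeta$ is $\bX^T\be/\hsig^2$, and it must
vanish. By (\ref{eq:sumZ}), $\sum_i\hU_i=\hSigma\bX_\rA^T\be/\hsig^2=\bzero$,
and likewise for the items.

For the other parts we keep $\bbeta=\hbeta$ and move the covariance parameters
along a line, so that $\bV=\hV+t\dot{\bV}$. The derivative of $2\ell$ at
$t=0$ is
\begin{equation}\label{eq:deriv}
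\be^T\dot{\bV}\be/\hsig^4-\tr(\hV^{-1}\dot{\bV}).
\end{equation}
This is at most zero if the line stays in $\Theta$ for small $t\ge0$, and is
zero if it does so for small $t$ of both signs. The eigenvalues of
$\hsig^2\hV^{-1}$ lie in $(0,1]$, and at least $N-q$ of them equal one.

(b) Replace $\hsig^2$ by $\hsig^2+t$. Then $\dot{\bV}=\bI$, so
$\|\be\|^2/\hsig^2=\tr(\hsig^2\hV^{-1})\in[N-q,N]$.

(c) Add $t\bI$, with $t\ge0$, to both $\hSigma$ and $\hSigma'$. Then
$\dot{\bV}=\bZ\bZ^T$, so
\[
\|\bZ^T\be\|^2\le\hsig^4\tr(\bZ^T\hV^{-1}\bZ)\le\hsig^2\tr(\bZ^T\bZ).
\]

(d) For symmetric $\bA$, replace $\hSigma$ by
$\hSigma+t\hSigma\bA\hSigma
=\hSigma^{1/2}(\bI+t\hSigma^{1/2}\bA\hSigma^{1/2})\hSigma^{1/2}$,
which is positive semidefinite for small $t$ of both signs. Then
$\dot{\bV}=\sum_i\bZ_i\hSigma\bA\hSigma\bZ_i^T$, so
\[
\tr\Big\{\bA\sum_i\big(\hU_i\hU_i^T
-\hSigma\bZ_i^T\hV^{-1}\bZ_i\hSigma\big)\Big\}=0.
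\]
The sum is symmetric and $\bA$ is arbitrary, so the sum vanishes. Since
$\hSigma\bZ_i^T\hV^{-1}\bZ_i\hSigma=\hSigma-\bW_i$, this is the first identity.
The second is proved in the same way.\qed

\subsubsection{Proof of Lemma \ref{lem:exist}}

First, $[\bX\ \bZ_1]$ has full column rank. Indeed, if
$\bX\bb+\bZ_1\ba=\bzero$, then (\ref{eq:design}) forces the centered version of
$(\ba,\bzero,\ldots,\bzero)$ to vanish. As $m\ge2$ this gives $\ba=\bzero$, and
then $\bb=\bzero$. The same holds for $[\bX\ \bZ'_1]$.

Put $\br\equiv\bY-\bX\bbeta$. We have $\bV\succeq\sigma^2\bI$, and $\bV$ acts
as $\sigma^2\bI$ on the range of $\bI-\bP$. Hence
\[
\log|\bV|\ge(N-1)\log\sigma^2+\log\|\bV\|\ge N\log\sigma^2
\quad\mbox{and}\quad\br^T\bV^{-1}\br\ge\RSS/\sigma^2.
\]
Consider a non-empty set $\{\btheta\in\Theta:\ell(\btheta)\ge a\}$. On it,
$N\log\sigma^2+\RSS/\sigma^2$ is bounded above, so $\sigma^2$ stays in a
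compact subset of $(0,\infty)$. It follows that $\|\bV\|$ and
$\br^T\bV^{-1}\br$ are bounded, and hence so are $\br$, $\bZ_1\bSigma\bZ_1^T$
and $\bZ'_1\bSigma'(\bZ'_1)^T$. By the rank conditions, $\bbeta$, $\bSigma$ and
$\bSigma'$ are bounded. As $\ell$ is continuous, the set is compact and $\ell$
attains its maximum on it.\qed

\section{Extension to Restricted Maximum Likelihood}\label{sec:reml}

The extra term in $\ell_{\mathrm R}$ does not involve $\bbeta$. It adds
$\tr(\bF\dot{\bV})$ to (\ref{eq:deriv}), where
\[
\bF\equiv\hV^{-1}\bX(\bX^T\hV^{-1}\bX)^{-1}\bX^T\hV^{-1}.
\]
The matrix $\hV^{1/2}\bF\hV^{1/2}$ is an orthogonal projection of rank $p$, so
$\bO\preceq\bF\preceq\hV^{-1}$ and $\hsig^2\tr\bF\le p$. Parts (a) and (c) of
Lemma \ref{lem:first} therefore hold unchanged, and (b) holds with $N-q-p$ in
place of $N-q$. Part (d) holds with $\bW+\hG\bZ^T\bF\bZ\hG$ in place of $\bW$.
The added matrix has rank at most $p$ and lies between $\bO$ and $\hG$, so its
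trace is at most $p\|\hG\|$. Thus the sum satisfies (\ref{eq:trW}) with $2d+p$
in place of $2d$, and its trace is $O_P(1)$ as before. Nothing else in Sections
\ref{sec:sigma}--\ref{sec:final} changes, and (\ref{eq:clt}) follows.

For existence, let the columns of $\bK$ be an orthonormal basis for the
orthogonal complement of the column space of $\bX$. Up to a constant,
$\log|\bV|+\log|\bX^T\bV^{-1}\bX|$ equals $\log|\bK^T\bV\bK|$ (Harville, 1974).
Hence, again up to a constant,
\[
-2\ell_{\mathrm R}\ge(N-p-1)\log\sigma^2+\log\|\bK^T\bV\bK\|+\RSS/\sigma^2.
\]
As in the proof of Lemma \ref{lem:exist}, a lower bound on $\ell_{\mathrm R}$
confines $\sigma^2$ to a compact subset of $(0,\infty)$ and bounds
$\bK^T\bV\bK$ and $\br^T\bV^{-1}\br$. The rank conditions proved there show
that $\bK^T\bZ_1$ and $\bK^T\bZ'_1$ have full column rank. So $\bSigma$ and
$\bSigma'$ are bounded, and then so are $\bV$ and $\bbeta$. Compactness gives a
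maximizer, which completes the proof of Result \ref{res:main}.\qed

\end{document}
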